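# On the Undecidability of Validity for Improvements of Gaffke's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent draws from an unknown law on $\mathbb R_+$. Gaffke's lower confidence bound on their mean is optimal for its own ordering of the samples, but it can be improved by changing that ordering. We prove that no algorithm can tell which improvements are valid. For every fixed $n\ge10$ and every rational $\alpha\in(0,1)$, it is undecidable whether the maximum of Gaffke's bound and a given symmetric, monotone, piecewise linear statistic has miscoverage at most $\alpha$. It is also undecidable whether such a statistic, known to be valid, is optimal for its own ordering. Both questions are decidable when the observations are only assumed to be independent.

## 1 Introduction

We study which lower confidence bounds (LCBs) on a nonnegative mean improve on Gaffke's bound [4]. Bissias and Learned-Miller [2] proved that no improvement can rank the samples as Gaffke's bound does. Ming et al. [10] showed that improvements with other rankings exist. The natural next step is to characterize the valid ones. We show that, for i.i.d. data, there is no effective characterization: with ten observations and any fixed rational confidence level, validity of a proposed improvement is as hard as the halting problem. We also show that conditional optimality, the property established for Gaffke's bound in [2], is undecidable for bounds that are known to be valid.

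The statistics involved are elementary. Each is built from finitely many nonnegative combinations of order statistics by taking maxima and minima, so it is continuous, symmetric, monotone and scale equivariant. Over the larger model of all product laws, both questions are decidable for the same statistics. The difficulty therefore comes from the assumption that the observations share one distribution.

Our result bears on the program of Phan and Learned-Miller [12], who ask for an automatic way to determine whether a given function is a valid LCB. For monotone orders on $[0,1]^n$, they approximate the conditionally optimal bound to any accuracy by discretization. We show that the exact question has no algorithmic solution, and that every sound proof system misses some valid improvement of Gaffke's bound. By contrast, on a known finite support the admissible bounds have a complete finite description [8].

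The underlying extremal problem is classical. Under a mean constraint, Hoeffding [6] reduced the independent case to two-point marginals, and Hoeffding and Shrikhande [7] obtained a finite reduction for sums of two i.i.d. variables. Meester [9] studied larger i.i.d. sums. Without moment constraints, Bellec and Fritz [1] gave convergent approximations to extremal i.i.d. probabilities and exhibited near-optimal laws on many scales, and Zaytsev and Bellec [17] found exact certificates for particular inequalities. The closest undecidability theorem in spirit is that of Hatami and Norin [5] for graph homomorphism densities. Their inequalities have coefficients of both signs, whereas we have only the probability of one increasing event and one mean.

The proof has four parts. Section 3 constructs an increasing event whose extremal law has infinitely many atoms in geometric progression. Section 4 records one step of a computation at each scale. Section 5 converts the resulting weighted inequality into an inequality for a single symmetric event. Section 6 attaches that event to Gaffke's rejection region, using the validity theorem of Vlassis and Thomas [15].

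Several devices are borrowed. Rounding with a shared random threshold is standard in combinatorial optimization. Simulation by piecewise linear maps follows Siegelmann and Sontag [13]. Using equally likely sample patterns as a fair die goes back to von Neumann [16]. Proposition 5 adapts the product-orthant modification of Ming et al. [10].

## 2 Preliminaries

For a law $F$ we write $\mu(F)$ for its mean and $F^n$ for its $n$-fold product. The sorted entries of $x$ are $x_{(1)}\le\dots\le x_{(n)}$. Let $\mathcal Q_{\rm iid}$ and $\mathcal Q_{\rm ind}$ be the i.i.d. laws and the product laws on $\mathbb R_+^n$, and let $\mu_{\max}[Q]=\max_iE_Q[X_i]$. We fix a rational $\alpha\in(0,1)$.

**Definition 1.** A Borel statistic $\psi$ is *valid* over $\mathcal Q$ if $Q[\psi(X)>\mu_{\max}[Q]]\le\alpha$ for every $Q\in\mathcal Q$. A valid $\psi$ is *conditionally optimal* if $\psi'\le\psi$ for every valid $\psi'$ such that $\psi(x)\le\psi(y)$ implies $\psi'(x)\le\psi'(y)$. Unless stated otherwise, $\mathcal Q=\mathcal Q_{\rm iid}$.

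The nested bound of $\psi$ is
$$\mathcal N_\psi(x)=\inf\{\mu_{\max}[Q]:Q\in\mathcal Q,\ Q[\psi(X)\ge\psi(x)]>\alpha\}.$$
When it is measurable, it is the largest valid bound consistent with the order of $\psi$ [2, 3]. In that case $\psi$ is conditionally optimal exactly when $\psi=\mathcal N_\psi$.

**Definition 2.** A *max–min statistic* is a function
$$\psi(x)=a_0\max_i\min_j\sum_{k=1}^n a_{ijk}x_{(k)},$$
where the index sets are finite, the $a_{ijk}\ge0$ are rational, $a_0>0$, and $a_0^n$ is rational. A set is *polyhedral* if it is a finite union of polytopes with rational vertices.

**Proposition 1.** *Let $A_0\subset(0,\infty)^n$ be nonempty, symmetric and polyhedral, and let $A=A_0+\mathbb R_+^n$. One can compute a max–min statistic $T$ with $\{T\ge1\}=A$. Moreover,*
$$\mathcal N_T=T\cdot\inf\{\mu(F):F^n[A]>\alpha\}.$$

*Proof.* The sum of a rational polytope and $\mathbb R_+^n$ is defined by finitely many rational inequalities $\langle a,x\rangle\ge b$ with $a\ge0$. Those with $b\le0$ are vacuous on $\mathbb R_+^n$, and some $b$ is positive because $0\notin A$. Let $T$ be the maximum over the polytopes of the minimum of the forms $\langle a,x\rangle/b$ with $b>0$. By homogeneity $A$ determines $T$, so $T$ is symmetric and may be evaluated at the sorted sample. The formula follows by rescaling when $T(x)>0$, and by taking $F=\delta_0$ when $T(x)=0$. ∎

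For $(D_0,\dots,D_n)$ uniform on the simplex, put $K(x)=P[\sum_{i=1}^nx_iD_i\le1]$. Gaffke's bound is
$$\mathcal G^\alpha(x)=\inf\{t>0:K(x/t)>\alpha\}.$$
It is continuous and scale equivariant. We use the following known facts.

* **(F1)** $K$ is nonincreasing, and $K(x)=1/\prod_ix_i$ on $[1,\infty)^n$ [10]. In particular, $\mathcal G^\alpha(x)\ge\alpha^{1/n}x_{(1)}$.
* **(F2)** If the $X_i\ge0$ are independent with means at most $1$, then $P[K(X)\le\alpha]\le\alpha$ [15].
* **(F3)** A law on $\mathbb R_+$ with finite mean is a mixture of laws on $\mathbb R_+$ having the same mean and at most two support points.
* **(F4)** The first-order theory of the real field has effective quantifier elimination [14].
* **(F5)** There is a counter machine $\mathcal M$ such that the set of inputs $e\in\mathbb N$ on which it does not halt is $\Pi^0_1$-complete, and hence undecidable [11].

**Proposition 2.** *Over $\mathcal Q_{\rm ind}$, validity and conditional optimality are decidable for max–min statistics $\psi$ and for the statistics $\max\{\mathcal G^\alpha,\psi\}$.*

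*Proof.* The function $K$ is continuous. When $x_0=0,x_1,\dots,x_n$ are distinct, it equals $1-\sum_i(x_i-1)_+^n/\prod_{j\ne i}(x_i-x_j)$. Hence all these statistics are semialgebraic. By (F3), the definitions of validity and of the nested bound may be restricted to products of two-point laws. They then become first-order formulas, and (F4) applies. ∎

## 3 A Self-Similar Extremal Law

In this section we construct an inequality that is tight at a law with infinitely many atoms, and we bound its slack at every scale. Fix $d\ge3$ and $\eta,r\in(0,1/4)$, and put $\theta=r^{d-1}$. Define
$$B=\{x\in[-1,1]^d:\ x_{(1)}+x_{(d)}\ge0,\ \ x_{(2)}+\theta x_{(d)}\ge0\},$$
$$G^*=\sum_{k\ge0}r^k\big(\eta\,\delta_{-\theta^k}+(1-\eta-r)\,\delta_{\theta^k}\big).$$
Consider a sample whose largest absolute value is $\theta^k$ and which has no absolute value in $(\theta^{k+1},\theta^k)$. It lies outside $B$ exactly when
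$$\text{it has at least two entries }-\theta^k,\text{ or one such entry and no entry }\theta^k.\tag{1}$$

**Definition 3.** A *lattice law* is a law $G$ on $\{0\}\cup\{\pm\theta^k:k\ge0\}$. For such a law put
$$y_k=G\{-\theta^k\},\quad l_k=G\{\theta^k\},\quad m_k=G[-\theta^k,\theta^k],\quad \zeta_k=\Big(\frac{m_k}{r^k}-1,\ \frac{y_k}{r^k}-\eta\Big).$$
A star denotes the value at $G^*$, where every $\zeta_k$ vanishes.

**Definition 4.** Given slopes $\chi_\pm>0$, let $\chi(x)=\chi_+x$ for $x\ge0$ and $\chi(x)=\chi_-x$ for $x\le0$. For a law $G$ on $[-1,1]$ put
$$b(G)=1-G^d[B],\qquad L(G)=\int\chi\,dG^*-\int\chi\,dG,\qquad \Delta(G)=b(G)-b(G^*)-L(G).$$

General laws reduce to lattice laws by rounding. Let $U$ be uniform on $(0,1)$. For $x\in(\theta^{k+1},\theta^k]$, put $\rho(x)=\theta^k$ if $x\ge\theta^{k+1}+U(\theta^k-\theta^{k+1})$, and $\rho(x)=\theta^{k+1}$ otherwise. Extend $\rho$ to an odd function.

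The map $\rho$ is nondecreasing and satisfies $\rho(\theta x)=\theta\rho(x)$. It therefore preserves every inequality $x+x'\ge0$ or $x+\theta x'\ge0$. It also preserves signs, and $E\rho(x)=x$. Writing $\rho G$ for the image law, we obtain
$$\Delta(G)\ge E\,\Delta(\rho G),\qquad L(G)=E\,L(\rho G).\tag{2}$$

**Theorem 1.** *For every $d\ge3$ and $\varepsilon>0$, there are rationals $\eta,r,\chi_\pm\in(0,\varepsilon)$ and a constant $c_0>0$ such that $b(G^*)<\varepsilon$ and every lattice law satisfies*
$$\Delta(G)\ge c_0\sum_{k\ge0}r^{dk}\min\{1,|\zeta_k|^2\}.\tag{3}$$
*Moreover, $L(G)^2\le\varepsilon\Delta(G)$ for every law $G$ on $[-1,1]$.*

*Proof.* Let $\beta(m,y)=\sum_{i\ge2}\binom di y^i(m-y)^{d-i}$ and $\tilde\beta(y,m)=d\,y\,m^{d-1}$. By (1), a lattice law has
$$b(G)=\sum_{k\ge0}r^{dk}\Big[\beta\Big(\frac{m_k}{r^k},\frac{y_k}{r^k}\Big)+\theta\,\tilde\beta\Big(\frac{y_k}{r^k},\frac{m_{k+1}}{r^{k+1}}\Big)\Big].$$
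List the coordinates of $\zeta_0,\zeta_1,\dots$ as $\xi_0=0,\xi_1,\xi_2,\dots$. Put $\omega_{2k}=r^{dk}$ and $\omega_{2k+1}=\theta r^{dk}$, so that $\omega_{i+1}\le r\omega_i$. The $i$th summand above is $\omega_i$ times a polynomial in $(\xi_i,\xi_{i+1})$ whose coefficients do not involve $r$.

The constant terms of these polynomials contribute $b(G^*)$. The linear terms contribute
$$\sum_k\theta^k\big[a_1(y_k-y_k^*)+a_2(m_{k+1}-m_{k+1}^*)\big],$$
where $a_1=\partial_y\beta(1,\eta)+d\theta$ and $a_2=\theta\,\partial_m\beta(1,\eta)+d(d-1)\eta r^{d-2}$. Choose $\chi_+=a_2/(1-\theta)$ and $\chi_-=a_1-\chi_+$. Since $l_k=m_k-m_{k+1}-y_k$,
$$\int\chi\,dG=\chi_+-\sum_k\theta^k(a_1y_k+a_2m_{k+1}).$$
Thus the linear terms contribute exactly $L(G)$. Hence $\Delta=\sum_i\omega_iR_i$, where $R_i$ consists of the terms of degree at least two.

We choose $\eta$ small and then $r$ small. Write $\beta_1(p)=\beta(1,p)$. As $r\to0$ we have $\chi_+\to0$, $\chi_-\to\beta_1'(\eta)>0$ and $b(G^*)\to\beta_1(\eta)$. Both $\beta_1(\eta)$ and $\beta_1'(\eta)$ tend to zero with $\eta$, which gives the claims about size. Below, $c$ and $C$ denote positive constants depending only on $d$ and $\eta$.

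The quotient $[\beta_1(p)-\beta_1(\eta)-\beta_1'(\eta)(p-\eta)]/(p-\eta)^2$ is a polynomial in $(p,\eta)$. At $\eta=0$ it equals $\beta_1(p)/p^2$, which is positive on $[0,1]$. For small $\eta$ it is therefore at least some $c_1>0$ depending only on $d$. In particular, $R_0\ge c_1\xi_1^2$. We claim that
$$R_i\ge c\,\xi_{i+1}^2-C\xi_i^2\qquad\text{whenever }|\xi_i|\le\eta/2.\tag{4}$$

For even $i$, write the arguments of $\beta$ as $(u,up)$ with $p\in[0,1]$. As a polynomial in $(u,p)$, $R_i$ vanishes with its gradient at $(1,\eta)$. So it differs from its value at $(1,p)$, which is at least $c_1(p-\eta)^2$, by at most $C|u-1|(|u-1|+|p-\eta|)$. Since $|up-\eta|\le|p-\eta|+|u-1|$, (4) follows.

For odd $i$, write the arguments of $\tilde\beta$ as $(v,u)$. Then
$$R_i=d\,v\big[u^{d-1}-1-(d-1)(u-1)\big]+d(d-1)(v-\eta)(u-1).$$
Here $v\ge\eta/2$, and the bracket is at least $(u-1)^2$ because $d\ge3$ and $u\ge0$. This proves (4).

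Let $j\le\infty$ be the least index with $|\xi_{j+1}|>\eta/2$. If $j$ is finite, then
$$\sum_{i>j}\omega_i(1+|\xi_i|+|\xi_{i+1}|)\le Cr\,\omega_j|\xi_{j+1}|.\tag{5}$$
Indeed, if $j=2k$, all masses involved are at most $m_k\le2r^k$, and summing a geometric series bounds the left side by $C(\theta/r)\omega_j\le Cr\omega_j$. If $j=2k+1$, they are at most $m_{k+1}$, and the bound is $Cr\omega_j(1+m_{k+1}/r^{k+1})$. In both cases $|\xi_{j+1}|>\eta/2$ gives (5).

Because $\beta$ and $\tilde\beta$ are nonnegative at the arguments that occur, we always have $R_i\ge-C(1+|\xi_i|+|\xi_{i+1}|)$. Use this with (5) for $i>j$, and use (4) for $1\le i\le j$. For small $r$ we obtain
$$\Delta\ge\frac{c_1}2\xi_1^2+\frac c2\sum_{1\le i\le j}\omega_i\xi_{i+1}^2.\tag{6}$$
This implies (3). The terms of (3) with $2k\le j$ are controlled directly, and the remaining terms total at most $C\omega_j\xi_{j+1}^2$.

Finally, (5) also gives
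$$|L|\le(\beta_1'(\eta)+Cr)|\xi_1|+C\sum_{1\le i\le j}\omega_i|\xi_{i+1}|.$$
By (6) and Cauchy–Schwarz, $L^2\le[2(\beta_1'(\eta)+Cr)^2/c_1+Cr]\Delta\le\varepsilon\Delta$. By (2) and Jensen's inequality, this extends to all laws. ∎

## 4 Encoding a Computation

We now split each negative atom of $G^*$ among finitely many colors. The colors at scale $\theta^k$ will record the $k$th configuration of $\mathcal M$.

**Proposition 3.** *For every rational $r>0$ there is an $r$-Lipschitz map*
$$\phi(z)=M_1z+M_2(M_3z)^+$$
*with rational matrices and $\|M_2\|\le1$, together with a coordinate functional $h$ and a computable integer vector $z(e)$, such that $\mathcal M$ halts on $e$ if and only if $h(\phi^k(z(e)))\ne0$ for some $k$.*

*Proof.* Represent a configuration by its counters $c_j$ and by indicators $s_i$ of the current instruction, and make the halting instruction absorbing. An increment instruction $i$ adds $s_i$ to a counter and passes $s_i$ to its successor. If instruction $i$ tests counter $j$, its zero branch has indicator $(s_i-c_j)^+$ and its decrement branch has indicator $s_i-(s_i-c_j)^+$. So one step of $\mathcal M$ is a map of the stated form. Multiplying this map by a small positive rational only rescales its orbits. Let $h$ be the indicator of the halting instruction. ∎

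**Definition 5.** A *score* consists of a finite union $S\subset[-1,1]$ of closed rational intervals and a coordinatewise nondecreasing function $W:S^3\to[-1,1]$, taking finitely many rational values, such that every set $\{W\ge t\}$ is polyhedral. For a law $H$ on $S$ put
$$\Gamma(H)=\int W\,dH^3-\mu(H).$$

**Theorem 2.** *From an input $e$ and a sign $\pm$ one can compute a score, whose values have a common denominator independent of $e$ and the sign, with the following properties.*

1. *If $\mathcal M$ does not halt on $e$, then $\Gamma\le0$, and $\Gamma(H)=0$ for some $H$ with mean zero.*
2. *If $\mathcal M$ halts and the sign is $+$, then $\Gamma(H)>0$ for some $H$ with mean zero.*
3. *If $\mathcal M$ halts and the sign is $-$, then $\Gamma(H)<0$ for every $H$.*

*Proof.* Apply Theorem 1 with $d=3$ and $\varepsilon=1/16$, so that $\theta=r^2$. Apply Proposition 3 with this $r$. Let $z_0$ be a positive rational multiple of $z(e)$, and put $z_k=\phi^k(z_0)$. Since $|z_k|\le r^k|z_0|$, we can choose the multiple so that $|z_0|\le1$ and
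$$\|z_k-z_{k+1}\|_1+\|M_3z_k\|_1\le\eta r^k\qquad\text{for all }k.\tag{7}$$

*Colors.* Take a pair of state colors for each coordinate of $z$, a pair of auxiliary colors for each coordinate of $M_3z$, and one blank color. We work on a disjoint union of *cells*: one copy of $[-1,0]$ for each color, called a lower cell, and two copies of $[0,1]$, called upper cells. The quantities of Section 3 are evaluated after forgetting the cells. Rounding acts within each cell.

For a vector $\mathbf v$ of color masses, let $Z(\mathbf v)$ list the differences within the state pairs. Given two nonnegative such vectors $\mathbf y,\mathbf v'$, put $Z=Z(\mathbf y+\mathbf v')$ and $Z'=Z(\mathbf v')$. Let $p$ and $\bar p$ list the entries of $\mathbf y$ at the first and second colors of the auxiliary pairs. Define the quadratic form
$$\mathcal E=3\big(|Z'-M_1Z-M_2p|^2+|M_3Z-p+\bar p|^2+\langle p,\bar p\rangle\big).$$
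Since $p=(p-\bar p)^++\min(p,\bar p)$, we have $|p-(M_3Z)^+|\le|M_3Z-p+\bar p|+\langle p,\bar p\rangle^{1/2}$. Hence
$$|Z'-\phi(Z)|^2\le\mathcal E.\tag{8}$$

Let $q(\mathbf y,\mathbf v')=\kappa(\pm h(Z)^2-\mathcal E)$, where the rational $\kappa>0$ makes all entries of the symmetric matrix of $q$ at most $1/2$ in absolute value. Index that matrix by pairs (color, $\iota$), with $\iota=0$ for $\mathbf y$ and $\iota=1$ for $\mathbf v'$.

*A monotone kernel.* Put $g(x_1,x_2,x_3)=0$ unless $x_1$ lies in an upper cell, $x_2$ and $x_3$ lie in lower cells, and $x_1+x_i\ge0$ for $i=2,3$. In that case let $c_i$ be the color of $x_i$, let $\iota_i=\mathbf 1\{\theta x_1+x_i\ge0\}$, and put
$$g=1+\iota_2+\iota_3+q_{(c_2,\iota_2),(c_3,\iota_3)}.$$
By the bound on the entries of $q$, the value of $g$ cannot fall when one of these four inequalities becomes true. So $g$ is nondecreasing within cells, and rounding does not decrease it.

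For a lattice law, let $\mathbf y_k$ and $\mathbf v_k$ be the color masses at $-\theta^k$ and in $[-\theta^k,0]$. Let $v_k$ be the total mass of $\mathbf v_k$. Then
$$\int g\,dG^3=\sum_{k\ge0}l_k\big(v_k^2+2v_kv_{k+1}+q(\mathbf y_k,\mathbf v_{k+1})\big)+O(G\{0\}^3).\tag{9}$$

Let $I(G)$ be the sum over $k$ of the first-order Taylor polynomials of $l_k(v_k^2+2v_kv_{k+1})$ at $G^*$. By homogeneity, $I$ is a rational affine combination of
$$\sum_k\theta^kl_k=\int_{\rm upper}x\,dG,\qquad \sum_k\theta^kv_k=\int_{\rm lower}\frac{1+\theta x}{1-\theta}\,dG,\qquad \sum_k\theta^kv_{k+1}=\int_{\rm lower}\frac{1+x}{1-\theta}\,dG.$$
The integrals define $I$ for all laws. With rational constants $C_0,\kappa'>0$ to be chosen, put
$$\Gamma_0(G)=-\Delta(G)+\kappa'\Big[\int g\,dG^3-I(G)-C_0(v_0-v_0^*)^2-2\kappa|Z(\mathbf v_0)-z_0|^2\Big].$$
Rounding preserves cell masses and is unbiased, so $\Gamma_0(G)\le E\,\Gamma_0(\rho G)$. It therefore suffices to bound $\Gamma_0$ at lattice laws.

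*The upper bound.* Implied constants here do not depend on $e$ or $G$. Let $\tau\le\infty$ be the least $k$ with $|\zeta_k|>1/8$. The terms of (9) and of $I$ with $k\ge\tau-1$, together with the last term of (9), involve only masses of size $O(r^\tau)$. They total $O(r^{3\tau})$, which is $O(\Delta)$ by (3).

For $k\le\tau-2$ we have $r^k/2\le l_k\le2r^k$ and $l_{k+1}\le l_k/4$. The Taylor remainder of $l_k(v_k^2+2v_kv_{k+1})$ is $O(r^k)$ times the sum of the squared deviations of $l_k$, $v_k$ and $v_{k+1}$. We have $|l_k-l_k^*|=O(r^k)(|\zeta_k|+|\zeta_{k+1}|)$. Since $v_k=v_0-\sum_{i<k}y_i$, Cauchy–Schwarz bounds the other two squared deviations by
$$2(v_0-v_0^*)^2+4\sum_{i\le k}2^{k-i}r^{2i}|\zeta_i|^2.$$
Summing over $k$ and using $r<1/2$ and (3), the remainders total $O(\Delta+(v_0-v_0^*)^2)$.

Put $Z_k=Z(\mathbf v_k)$, $u_k=|Z_k-z_k|$ and $\mathcal E_k=\mathcal E(\mathbf y_k,\mathbf v_{k+1})$. By (8), $u_{k+1}^2\le2u_k^2+2\mathcal E_k$. With sums over $k\le\tau-2$, it follows that
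$$\sum l_ku_k^2\le u_0^2+\tfrac12\sum l_k(u_k^2+\mathcal E_k),\qquad\text{so}\qquad \sum l_ku_k^2\le2u_0^2+\sum l_k\mathcal E_k.$$
Taking $C_0$ large and then $\kappa'$ small, we conclude that
$$\Gamma_0(G)\le-\tfrac12\Delta(G)+\kappa\kappa'\sum_{k\le\tau-2}l_k\big(\pm h(Z_k)^2-u_k^2\big).\tag{10}$$

If $\mathcal M$ does not halt, then $|h(Z_k)|\le u_k$ for all $k$, so $\Gamma_0\le0$. Suppose it halts and the sign is $-$. If $\tau<\infty$, then $\Delta>0$. If $\tau=\infty$, any term with $h(z_k)\ne0$ is negative. In both cases $\Gamma_0<0$.

*The law that records the computation.* Color the atom of $G^*$ at $-\theta^k$ as follows. The state pairs receive the positive and negative parts of $z_k-z_{k+1}$. The auxiliary pairs receive those of $M_3z_k$. The remaining mass, which is nonnegative by (7), is blank. Then $Z_k=z_k$ and $\mathcal E_k=0$ for all $k$, so
$$\Gamma_0=\pm\kappa\kappa'\sum_kl_k^*\,h(z_k)^2.\tag{11}$$
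This holds however the positive atoms, whose total mass exceeds $1/2$, are divided between the two upper cells.

*Placing the cells on a line.* Expanding the squares gives $\Gamma_0(G)=\int W_0\,dG^3-\int\chi_e\,dG$. The kernel $W_0$ is $\mathbf 1_B+\kappa'g$ plus a function of the cells of its arguments, and it does not depend on $e$. The function $\chi_e$ is rational affine on each cell, with positive slope if $\kappa'$ is small. Both are bounded by an integer $C_1$ independent of $e$.

Give the cells integer offsets $o$ that differ pairwise by at least $7C_1$. Give the upper cells offsets $\pm C_2$, where $C_2\ge2(C_1+|o|)$ for every lower cell. Place each point at $(\chi_e+o)/(C_1+C_2)$, and put
$$W=\frac{W_0+\frac13\big(o(x_1)+o(x_2)+o(x_3)\big)}{C_1+C_2}.$$
The cells become disjoint intervals. Moving a point to a higher cell raises the offset term by more than $W_0$ can fall, so $W$ is nondecreasing. The offsets cancel in $\Gamma$, which equals $\Gamma_0/(C_1+C_2)$. By the choice of $C_2$, some division of the positive atoms gives the law in (11) mean zero. ∎

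## 5 From Scores to Events

Miscoverage is the probability of an event, so the weights in a score must be generated by the sample itself. We use a second copy of the law in Section 3 for this purpose.

Fix $n\ge10$, put $d=n-6$, and let $(S,W)$ be a score from Theorem 2. We choose rationals $\gamma,\varepsilon,\delta>0$ in this order, each sufficiently small given the earlier choices. None depends on $e$ or the sign. From now on, the notation of Section 3 refers to Theorem 1 with this $d$ and $\varepsilon$.

Let $J$ be the average over all permutations of the six arguments of
$$\tfrac18\big[4+(1-W(x_1,x_2,x_3))(1-W(x_4,x_5,x_6))\big].$$
Then $J$ is symmetric and nonincreasing. Its values are multiples of $1/N$ in $[1/2,1]$, for a fixed integer $N$. Thus
$$\sum_{\ell=1}^NH^6[J\ge\ell/N]=\frac N8\big[4+(1-\mu(H)-\Gamma(H))^2\big].\tag{12}$$

**Definition 6.** Let $M=3^N$, and choose $N$ distinct vectors in $\{\pm1\}^N$, indexed by $\ell$. For $0\le a<M$, obtain $a'$ and $a''$ by adding and subtracting the $\ell$th vector, digit by digit modulo $3$, in the ternary expansion of $a$. The unordered $d$-tuple
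$$\big(-\theta^{1+a},\,-\theta^{1+M+a'},\,-\theta^{1+2M+a''},\,1,\dots,1\big)$$
is a *marker of class $\ell$*.

Markers lie in $B$, since $d\ge4$. In each position, the digits of $a,a',a''$ are a permutation of $0,1,2$, so $a+a'+a''$ is constant. Hence all markers have the same probability under $G^*$. For the same reason, no marker lies below another, where tuples are compared coordinatewise after sorting. Each of the points $-\theta,\dots,-\theta^{3M}$ occurs in exactly one marker of each class.

**Definition 7.** Let $V=\{\pm\theta^k:0\le k\le3M\}\cup[-\theta^{3M+1},\theta^{3M+1}]$. Let $\mathbb X$ be the ordered disjoint union $S<\{\star\}<V$. Points of $S\cup\{\star\}$ are *low*, and points of $V$ are *high*. Let $A\subset\mathbb X^n$ be the complement of the following three disjoint events.

* $D_1$: at least seven points are low.
* $D_2$: exactly six points are low, and the tuple of high points is outside $B$.
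* $D_3$: exactly six points are low, all six lie in $S$, and the tuple of high points lies in $B$. In addition, either that tuple lies strictly below a marker, or it is a marker of class $\ell$ and the low points have $J\ge\ell/N$.

Here "strictly below" means below and not equal. Lowering a coordinate preserves $D_1\cup D_2\cup D_3$, so $A$ is increasing. It is symmetric, and it is polyhedral on each product of connected components of $\mathbb X$.

For a law $F$ on $\mathbb X$, let $y$ be the low mass and $w$ the mass of $S$. Let $G$ and $H$ be the conditional laws on $V$ and $S$. Put $z=w(1-\mu(H))\in[0,2w]$, and let $\sigma$ list the $F$-masses of the components of $V$. The quantities $y,w,z,\sigma$ and $(1-y)L(G)$ are all linear in $F$. With $f(y)=P[\mathrm{Bin}(n,y)\ge7]$ and $\pi(y)=\binom n6y^6(1-y)^d$, we have
$$F^n[D_1]=f(y),\qquad F^n[D_2]=\pi(y)\,b(G),$$
$$F^n[D_3]=w^6\Big(P_0(\sigma)+\sum_{\ell=1}^NP_\ell(\sigma)H^6[J\ge\ell/N]\Big).$$
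The $P_\ell$ are polynomials with nonnegative integer coefficients. For $P_0$, note that a tuple below a marker has an entry outside the central interval of $V$. By (1), its membership in $B$ depends only on the components containing its entries.

For $H$ with mean zero, define the reference law
$$F_H=\delta H+(\gamma-\delta)\delta_\star+(1-\gamma)G^*.$$
Let $\sigma^*$ be its vector $\sigma$. By the properties of markers, $P_1,\dots,P_N$ have the same value and the same gradient at $\sigma^*$. Put
$$\Phi(\sigma,w,z)=w^6P_0(\sigma)+\tfrac N8P_1(\sigma)(4w^6+w^4z^2).$$
If $\Gamma\le0$, then (12) gives
$$F^n[D_3]\ge\Phi(\sigma,w,z)-Cw^6|\sigma-\sigma^*|^2,\tag{13}$$
with $C$ independent of $\delta$.

Let $\Lambda_2$ be the first-order Taylor polynomial of $\Phi$ at $(\sigma^*,\delta,\delta)$. Its coefficients are $O(\delta^5)$. With $f_1=f+b(G^*)\pi$, define the affine functionals
$$\Lambda_1(F)=f_1(\gamma)+f_1'(\gamma)(y-\gamma)+\frac{\pi(\gamma)}{1-\gamma}(1-y)L(G),\qquad\Lambda=\Lambda_1+\Lambda_2.$$
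The next proposition bounds the probability of the complement of $A$ from below by $\Lambda$. The divisors $\kappa_i$ leave room to add Gaffke's rejection region later.

**Proposition 4.** *Suppose that $\Gamma\le0$ and $|y-\gamma|\le\gamma/100$. Put $\kappa_1=1$, $\kappa_2=\max\{1,b(G)/\gamma^2\}$ and $\kappa_3=\max\{1,w^5/\gamma^7\}$. Then*
$$\sum_{i=1}^3F^n[D_i]/\kappa_i\ge\Lambda(F).$$
*The inequality is strict if $\Gamma$ is negative at every law.*

*Proof.* For small $\gamma$ we have $f''>0$ on the given range. Suppose first that $b(G)>\gamma^2$. The left side is at least $f(\gamma)+f'(\gamma)(y-\gamma)+\gamma^2\pi(y)$. The right side is $f(\gamma)+f'(\gamma)(y-\gamma)+O(\varepsilon)+O(\delta^5)$. So the inequality is strict.

Now suppose that $\kappa_2=1$. Since $b(G)=b(G^*)+L+\Delta$, the difference $F^n[D_1\cup D_2]-\Lambda_1$ equals
$$\big[f_1(y)-f_1(\gamma)-f_1'(\gamma)(y-\gamma)\big]+\Big[\pi(y)-\pi(\gamma)\frac{1-y}{1-\gamma}\Big]L+\pi(y)\Delta.$$
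For small $\varepsilon$, this is at least $c(y-\gamma)^2-C'|y-\gamma||L|+c\Delta$, where $c,C'>0$ depend only on $n$ and $\gamma$. Because $L^2\le\varepsilon\Delta$, it is at least $\frac c2((y-\gamma)^2+\Delta)$. Rounding preserves the components of $V$. So by (2) and (3), the difference is at least $2c_2|\sigma-\sigma^*|^2$ for some $c_2>0$ independent of $\delta$. It remains to prove
$$2c_2|\sigma-\sigma^*|^2+F^n[D_3]/\kappa_3\ge\Lambda_2.\tag{14}$$

On $0\le z\le2w$, the Hessian of $4w^6+w^4z^2$ has positive trace of order $w^4$ and determinant $w^6(240w^2-40z^2)\ge80w^8$, for $w>0$. Consider $\tilde\Phi=\Phi+c_2|\sigma-\sigma^*|^2$ with $\sigma$ near $\sigma^*$. In its Hessian, the $(w,z)$ block is at least a positive multiple of $w^4$ times the identity. The $\sigma$ block is $2c_2$ times the identity plus $O(w^6)$, and the mixed block is $O(w^5)$.

Hence there is $w_0>0$, independent of $\delta$, such that this Hessian is positive definite wherever $w>0$ on the convex set
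$$\mathcal C=\{|\sigma-\sigma^*|\le w_0,\ 0\le z\le2w\le2w_0\}.$$
Shrinking $w_0$, we also have $\kappa_3=1$, $Cw^6\le c_2$ and $P_1,\dots,P_N>0$ on $\mathcal C$. Take $\delta<w_0$.

On $\mathcal C$, the left side of (14) is at least $\tilde\Phi$ by (13), and $\tilde\Phi\ge\Lambda_2$ by convexity. Equality requires $(\sigma,w,z)=(\sigma^*,\delta,\delta)$ and then, by (12), $\Gamma(H)=0$.

Outside $\mathcal C$, the left side of (14) has a positive lower bound independent of $\delta$. This comes from its first term when $|\sigma-\sigma^*|>w_0$, and from $w>w_0$ and $J\ge1/2$ otherwise. Since $\Lambda_2=O(\delta^5)$, (14) is strict there. ∎

We now place $\mathbb X$ in $\mathbb R_+$. The rational number $p^*=1-\Lambda(F_H)$ does not depend on $H$. Write
$$1-\Lambda(F)=p^*+\int\lambda\,dF,$$
where $\lambda$ is rational affine on each component of $\mathbb X$. Put $t=f'(\gamma)=7\binom n7\gamma^6(1-\gamma)^{n-7}$. For small $\varepsilon$ and $\delta$,
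$$\lambda=t(\gamma-\mathbf 1_{\rm low})+O(\gamma^8),\qquad p^*=1-\gamma t/7+O(\gamma^8).$$
From here on, implied constants in expressions involving $\gamma$ depend only on $n$.

The function $\lambda$ is strictly increasing. On $S$ it equals $\lambda(\star)-\partial_w\Phi-(1-x)\partial_z\Phi$, and both derivatives are positive at the base point. It jumps upward between $\star$ and $V$. On $V$ it is a constant plus a positive multiple of $\chi$, plus an $O(\delta^5)$ term that is constant on components.

Identify each point of $\mathbb X$ with the real number $(p^*)^{1/n}(1+\lambda/(np^*))$. In the coordinate $Y(x)=n(x-1)/t$, we then have
$$Y=\tfrac67\gamma-\mathbf 1_{\rm low}+O(\gamma^2)\qquad\text{on }\mathbb X.\tag{15}$$
Let $x_{\min}=\min\mathbb X<1$, and replace $A$ by $A+\mathbb R_+^n$. Thus $x\in A$ if and only if every $x_i\ge x_{\min}$ and the sample rounded down to $\mathbb X$ belongs to the original event.

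**Theorem 3.** *The event $A$ has the following properties.*

1. *If $\Gamma\le0$, every law $F$ on $[x_{\min},\infty)$ satisfies $F^n[A\cup\{\sum_ix_i\ge n\}]\le\mu(F)^n$.*
2. *If $\Gamma$ is negative at every law, every law $F$ on $\mathbb X$ satisfies $F^n[A]<\mu(F)^n$.*
3. *If $H$ has mean zero, then $\mu(F_H)^n=p^*$, and $F_H^n[A]-p^*$ has the sign of $\Gamma(H)$.*

*Proof.* For part 3, $\int\lambda\,dF_H=0$. By (12),
$$F_H^n[A]-p^*=\tfrac N8P_1(\sigma^*)\,\delta^6\,\Gamma(H)(2-\Gamma(H)),$$
and $\Gamma(H)\le1$.

For part 1 we may assume that $\mu(F)<1$. The same is true for part 2, since a law on $\mathbb X$ with mean $1$ has $y>0$ by (15), and then $F^n[A]<1$. Let $\bar F$ be $F$ rounded down to $\mathbb X$. The word "low", the events $D_i$, and the quantities $y,w,G$ now refer to rounded values. Let $D$ be the set of samples outside $A$ with $\sum_iY(x_i)<0$. We must show that
$$F^n[D]\ge1-\mu(F)^n,\tag{16}$$
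with strict inequality in part 2.

*Case 1: $|y-\gamma|>\gamma/100$.* Put $a=-E[Y\mid\text{low}]$ and $a'=E[Y\mid\text{high}]$. Then
$$0<1-\mu(F)^n\le n(1-\mu(F))=t\big(ya-(1-y)a'\big).\tag{17}$$
By (15), $0<a\le1$ and $a'\ge\frac67\gamma-O(\gamma^2)$. Terms involving $a'$ are absent if $y=1$.

Given that exactly $i\ge7$ points are low, the variable $-\sum Y$ is at most $i$ and has mean $ia-(n-i)a'$. So $D$ has conditional probability at least $a-(n-i)a'/i$. If $y^{n-1}>t$, the term $i=n$ alone gives $F^n[D]\ge y^na>tya$, and (16) is strict.

Otherwise $y=o(1)$ as $\gamma\to0$, and (17) gives $a'=o(a)$. With $u=y/\gamma$ we obtain, uniformly,
$$F^n[D]\ge a\tbinom n7\gamma^7(1-o(1))u^7,\qquad 1-\mu(F)^n\le a\tbinom n7\gamma^7(7u-6+o(1)).$$
The ratio $(u^7-7u+6)/(1+u^7)$ has a positive lower bound on $\{u\ge0:|u-1|\ge1/100\}$. So (16) is strict for small $\gamma$.

*Case 2: $|y-\gamma|\le\gamma/100$.* Let $\xi(x)\ge0$ be the amount by which rounding lowers $Y(x)$. By Bernoulli's inequality,
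$$\mu(F)^n\ge1-\Lambda(\bar F)+(p^*)^{1-1/n}\,t\,E\xi\ge1-\Lambda(\bar F)+0.9\,t\,E\xi.\tag{18}$$
A sample in $D_i\setminus D$ has at least six low points and $\sum Y\ge0$. By (15), it has $\sum\xi\ge5$. Markov's inequality and symmetry give
$$F^n[D_i\setminus D]\le\tfrac n5\,E\big[\xi(X_1)\,P[D_i\mid X_1]\big].$$

We claim that $nP[D_i\mid X_1]\le1.1\,t\kappa_i$. For $D_1$, and for $D_2$ when $X_1$ is high, six other points must be low, and $n\binom{n-1}6y^6\le1.1\,t$. For $D_2$ when $X_1$ is low, the conditional probability is at most $\binom{n-1}5y^5b(G)$. For $D_3$ it is at most $\binom{n-1}5w^5$. Since $t$ has order $\gamma^6$, the claim follows for small $\gamma$.

Therefore $F^n[D_i]\le F^n[D_i\cap D]+0.3\,\kappa_it\,E\xi$. Divide by $\kappa_i\ge1$, sum over $i$, and apply Proposition 4. This gives $F^n[D]+0.9\,t\,E\xi\ge\Lambda(\bar F)$, strictly in part 2. Together with (18), it proves (16). ∎

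## 6 Gaffke's Bound

We now attach $A$ to Gaffke's rejection region near the homogeneous sample $(s,\dots,s)$, where $s=\alpha^{-1/n}$. Both $x_{\min}$ and $p^*$ tend to $1$ as $\gamma\to0$. We may therefore assume that
$$p^*>\alpha,\qquad s\,x_{\min}^{(n-1)^2}>1.$$
Then the interval $\mathcal I=[s\,x_{\min},\ s\,x_{\min}^{-(n-1)}]$ lies in $(1,\infty)$.

**Proposition 5.** *Let $\varphi(x)=\alpha\prod_ix_i$ on $\mathcal I^n$, and $\varphi(x)=\mathbf 1\{K(x)\le\alpha\}$ elsewhere. If the $X_i\ge0$ are independent with mean $1$, then $E\varphi(X)\le\alpha$.*

*Proof.* By (F3), we may assume that $X_i$ takes values in $\{a_i,b_i\}$ with $a_i\le1\le b_i$. If some $b_i\notin\mathcal I$, the sample never lies in $\mathcal I^n$, and (F2) applies.

Otherwise, every possible sample other than $(b_1,\dots,b_n)$ has a coordinate at most $1$. By (F1), such a sample has $K\ge(\max\mathcal I)^{-(n-1)}>\alpha$, so $\varphi$ vanishes there. The remaining sample has probability at most $1/\prod_ib_i$ by Markov's inequality. ∎

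**Theorem 4.** *Fix $n\ge10$, a rational $\alpha\in(0,1)$, and $\varepsilon_0>0$. There is an algorithm that maps each $e\in\mathbb N$ to max–min statistics $\psi_e^+$ and $\psi_e^-$, each at most $(1+\varepsilon_0)\mathcal G^\alpha$ everywhere and larger than $\mathcal G^\alpha$ somewhere, such that the following hold over $\mathcal Q_{\rm iid}$.*

1. *If $\mathcal M$ does not halt on $e$, then $\max\{\mathcal G^\alpha,\psi_e^\pm\}$ is valid and $\psi_e^\pm$ is conditionally optimal.*
2. *If $\mathcal M$ halts on $e$, then $\psi_e^+$ is not valid.*
3. *If $\mathcal M$ halts on $e$, then $\psi_e^-$ is valid but not conditionally optimal.*

*Proof.* Construct $A$ from the score for $e$ and the given sign. The constants of the construction are finitely many rationals that do not depend on $e$, so this is effective. Proposition 1, followed by rescaling by $(p^*)^{1/n}$, gives a max–min statistic $T$ with $\{T\ge1\}=A$. Put $\psi=\alpha^{1/n}T$, so that $\{\psi\ge1\}=sA$.

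Since $T(x)\le x_{(1)}/x_{\min}$, (F1) gives $\psi\le(1+\varepsilon_0)\mathcal G^\alpha$ for small $\gamma$. A sample $x\in\mathbb X^n$ with exactly one low point lies in $A$, and $\prod_ix_i<1$ by (15) and the AM–GM inequality. By (F1), $K(sx/u)>\alpha$ for some $u<1$. Hence $\mathcal G^\alpha(sx)<1\le\psi(sx)$.

*Validity in cases 1 and 3.* Here $\Gamma\le0$. Means $0$ and $\infty$ are trivial, so by scaling we may assume that the mean is $1$. The event that $\max\{\mathcal G^\alpha,\psi\}>1$ is contained in $\{K\le\alpha\}\cup sA$.

A point of $sA$ outside $\mathcal I^n$ has all coordinates above $1$ and product above $s^n$, so it lies in $\{K\le\alpha\}$. Inside $\mathcal I^n$, the condition $K\le\alpha$ implies $\sum_ix_i/s\ge n$. Apply Theorem 3(1) to the conditional law of $X_1/s$ given $X_1\in\mathcal I$. It bounds the miscoverage probability within $\mathcal I^n$ by
$$\big(E[(X_1/s)\mathbf 1\{X_1\in\mathcal I\}]\big)^n=E\big[\varphi(X)\mathbf 1\{X\in\mathcal I^n\}\big].$$
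The total miscoverage is therefore at most $E\varphi(X)\le\alpha$. So $\max\{\mathcal G^\alpha,\psi\}$ is valid, and hence so is $\psi$.

*The nested bound.* By Proposition 1, $\mathcal N_\psi=\mu_AT$, where $\mu_A=\inf\{\mu(F):F^n[A]>\alpha\}$. Let $H$ have mean zero and $\Gamma(H)\ge0$. The law $(1-p)\delta_0+pF_H$ has mean $p(p^*)^{1/n}$ and gives $A$ probability $p^nF_H^n[A]$. Since $F_H^n[A]\ge p^*>\alpha$, we obtain
$$\mu_A\le\big(\alpha p^*/F_H^n[A]\big)^{1/n}.$$
In case 1 this gives $\mu_A\le\alpha^{1/n}$, so the valid statistic $\psi$ equals $\mathcal N_\psi$. In case 2, Theorem 3(3) gives $\mu_A<\alpha^{1/n}$. Then $\psi$ exceeds its nested bound and is not valid.

In case 3, the ratio $F^n[A]/\mu(F)^n$ is upper semicontinuous on the compact set of laws on $\mathbb X$, because $A$ is closed. By Theorem 3(2), its maximum $c$ is less than $1$. Rounding down to $\mathbb X\cup\{0\}$ and conditioning on $\mathbb X$ extends $F^n[A]\le c\,\mu(F)^n$ to all laws on $\mathbb R_+$. Hence $\mu_A>\alpha^{1/n}$, and $\psi\ne\mathcal N_\psi$. ∎

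Theorem 4 reduces the halting problem to both questions in Definition 1. The next corollary collects the consequences.

**Corollary 1.** *Fix $n\ge10$ and a rational $\alpha\in(0,1)$, and let $\psi$ range over max–min statistics. The following hold over $\mathcal Q_{\rm iid}$.*

1. *Validity of $\psi$ and validity of $\max\{\mathcal G^\alpha,\psi\}$ are both $\Pi^0_1$-complete. This remains true if only laws on $[0,1]$ are allowed.*
2. *No algorithm decides conditional optimality of $\psi$, even if it need only be correct on valid inputs.*
3. *No computable function of $\psi$ bounds the number of atoms needed to refute an invalid bound $\max\{\mathcal G^\alpha,\psi\}$.*
4. *For every sound, recursively enumerable proof system, some valid strict improvement $\max\{\mathcal G^\alpha,\psi\}$ of Gaffke's bound has no proof of validity in that system.*

*Proof.* Suppose that one of these continuous statistics is invalid at $F$. Approximate $X\sim F$ from below by finitely valued variables. Their means are at most $\mu(F)$, so Fatou's lemma shows that some finitely supported law also violates validity. By scaling, that law can be placed in $[0,1]$.

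For each $m$, the existence of a violating law with at most $m$ atoms is decidable by (F4). Thus the invalid instances are recursively enumerable. Parts 1 and 2 now follow from Theorem 4 and (F5). A computable bound on $m$ would decide validity, which proves part 3. If a sound system proved validity of every valid $\max\{\mathcal G^\alpha,\psi_e^+\}$, the non-halting inputs would be recursively enumerable. This proves part 4. ∎

## 7 Conclusion

Over product laws, two-point marginals reduce validity and conditional optimality to finite algebraic questions. Over i.i.d. laws, no effective reduction exists once $n\ge10$. For validity, this is so even among monotone bounds that dominate Gaffke's and lie within an arbitrarily small factor of it.

The theorem concerns exact validity and does not obstruct numerical approximation. The improvements constructed here are minute and are not intended for practical use. We do not know the smallest sample size at which undecidability begins, or whether admissibility is also undecidable.

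## 8 Disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.
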